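# Interpolated Optimizers: Sharp Rates and a Quadratic Speed-Up through Hyper-Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** MADA (Ozkara et al., 2024) interpolates between five optimizers and learns the coefficients by hyper-gradient descent. Its convergence theorem covers two of them, Adam and AVGrad, without momentum and with a prescribed Adam weight $\rho/t$. The bound vanishes only for $\rho\le\beta_2$. Under the same assumptions, we prove a bound for all five optimizers, with momentum and learned coefficients. Its dependence on the Adam weight is sharp: for the weight $\rho t^{-a}$ with $0\le a<1$, the worst-case mean squared gradient norm is $\Theta(T^{-a/2})$. We then show that no decay has to be imposed if the hyper-gradient acts on a mixture of steps. This method always attains $O(\ln T/\sqrt T)$. If the noise stops at an unknown time, its mean gradient norm afterwards is $\tilde O(T^{-1/2})$, whereas every schedule fixed in advance suffers $\tilde\Omega(T^{-1/4})$. Learning the interpolation therefore improves the rate polynomially, where only a constant-factor improvement was known.

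## 1 Introduction

Adam (Kingma and Ba, 2015) forgets old gradients. This lets it react to changes in the problem, but can also prevent convergence (Reddi et al., 2018). AVGrad (Ozkara et al., 2024) averages Adam's second moments over time. It converges, but early noise shrinks all its later steps. MADA interpolates between these and other optimizers in the hope of keeping the strengths of each.

The main theorem of Ozkara et al. bounds
$$G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_{t-1})\|^2$$
for the momentum-free interpolation with Adam weight $\rho/t$. The bound is $O(\ln T/\sqrt T)$ for $\rho\le\beta_2$, and it grows like $\sqrt T$ for $\beta_2<\rho<1$. It does not cover learned coefficients, and it improves on AVGrad only by a constant factor. The authors leave a general theory of interpolations open.

**Contributions.** We keep their assumptions and prove the following.

- We bound $G_T$ for the full parameterization with momentum and data-dependent coefficients, and remove the condition $\rho\le\beta_2$ (Theorem 1). In particular, MADA converges when its coefficients are projected onto a shrinking box (Corollary 1).
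- We give a matching lower bound for the dependence on the Adam weight (Theorem 2). We also show that, without the shrinking box, MADA's rule for this weight has no vanishing worst-case bound (Proposition 1).
- We apply the hyper-gradient to the steps of the base optimizers instead. The resulting method attains AVGrad's rate with unrestricted weights, and an Adam-type bound on every time window (Theorem 3).
- We prove that no schedule has the latter guarantee. Up to logarithms, the gap is quadratic (Theorem 4).

**Related work.** Ward et al. (2020) and Défossez et al. (2022) analyze AdaGrad-type methods by replacing the denominator with a predictable surrogate. Ozkara et al. use this technique, and so do we, with a different surrogate and error estimate. Zou et al. (2019) give sufficient conditions on prescribed parameter sequences for Adam. Hong and Lin (2024), Jin et al. (2026) and Gratton and Toint (2026) treat Adam or AdaGrad-type methods without bounded gradients. These results do not concern learned interpolations. The skewed noise in our lower bounds follows the idea of Reddi et al. (2018).

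A second line of work tunes step sizes or preconditioners by online learning. Zhuang et al. (2019) do so for non-convex stochastic problems, using two gradients per step and a known smoothness constant. Chu et al. (2025) analyze hyper-gradient descent (Baydin et al., 2018) through static and dynamic regret on deterministic convex problems. Stochastic methods of this kind are studied by Jiang et al. (2025), Zhang et al. (2026), and Hu and Simchi-Levi (2026). Our Lemma 3 takes the regret viewpoint from this literature and the regret calculation from Zinkevich (2003). Landro et al. (2020) mix the steps of Adam and SGD with fixed weights, and Prémont-Schwarz et al. (2022) protect a learned optimizer with a convergent fallback. We know of no earlier guarantee for the full MADA parameterization, and no earlier separation of learned from scheduled Adam–AVGrad interpolation.

## 2 The Parameterized Optimizer

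We minimize $F:\mathbb R^d\to\mathbb R$. Let $\nabla_t=\nabla F(x_{t-1})$, let $g_t$ be the stochastic gradient in round $t$, and let $\mathbb E_t$ denote expectation given the history $\mathcal F_t$. Throughout we assume:

1. $F(x_0)-\inf F\le\Delta$, where $\Delta>0$.
2. $\nabla F$ is $L$-Lipschitz in the Euclidean norm.
3. $\mathbb E_{t-1}g_t=\nabla_t$ and $\|g_t\|_\infty\le R$ almost surely.

The coefficients $q_t=(\beta_{1,t},\beta_{2,t},\beta_{3,t},\chi_t,\rho_t,\gamma_t)\in[0,1]^6$ are $\mathcal F_{t-1}$-measurable. All states and $g_0$ start at zero, and operations are coordinatewise. The update is $x_t=x_{t-1}-u_t$, where
$$
\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\\
n_t&=\beta_{3,t}n_{t-1}+(1-\beta_{3,t})(g_t-g_{t-1}),\qquad \hat g_t=g_t+\beta_{3,t}(g_t-g_{t-1}),\\
\tilde g_t^2&=\chi_t\hat g_t^2+(1-\chi_t)\big(\bar v_{t-1}+\hat g_t^2\operatorname{sign}(\hat g_t^2-\bar v_{t-1})\big),\\
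\bar v_t&=\beta_{2,t}\bar v_{t-1}+(1-\beta_{2,t})\tilde g_t^2,\qquad V_t=\textstyle\sum_{s\le t}\bar v_s,\\
\psi_t&=\epsilon+t\rho_t\bar v_t+(1-\rho_t)V_t,\\
u_t&=\alpha\Big[\gamma_t\frac{m_t+\beta_{3,t}n_t}{\sqrt{\psi_t}}+(1-\gamma_t)\frac{\zeta_t}{\sqrt t}\Big].
\end{aligned}\tag{1}
$$
Here $\rho_t$ moves between AVGrad ($0$) and Adam ($1$). The coefficients $\beta_{3,t}$, $\chi_t$ and $\gamma_t$ bring in Adan, Yogi and Lion. We use only that Lion's sign vector $\zeta_t$ lies in $[-1,1]^d$.

The conventions are those of the analysis of Ozkara et al.: the learning rate is $\alpha/\sqrt t$, the stability term is $\epsilon/t$, and there is no bias correction or weight decay. We take $0<\epsilon\le R^2$ and write $\ell_T=\ln(1+TR^2/\epsilon)$.

The *basic setting* is the case $\beta_1=\beta_3=0$, $\chi=\gamma=1$, with $\beta_2\in(0,1)$ fixed. This is the setting of their theorem.

## 3 Learning the Coefficients

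**MADA's rule.** Given nested boxes $\mathcal D_1\supseteq\mathcal D_2\supseteq\cdots$, a hyper-learning rate $\eta>0$ and $q_1=q_2\in\mathcal D_2$, MADA sets
$$q_{t+2}=\Pi_{\mathcal D_{t+2}}\big[q_{t+1}+\eta\,(\partial u_t/\partial q_t)^\top g_{t+1}\big].\tag{2}$$
The derivative holds earlier states fixed and treats signs as constants. The original method uses a fixed box.

**Mixing the steps.** The step $u_t$ is nonlinear in $\rho_t$, so its derivative need not indicate which endpoint is better. We therefore also study the following method. The columns of $U_t\in\mathbb R^{d\times K}$ are the steps proposed by $K$ base optimizers, all fed the same gradients.

> **Algorithm 1.** Input: $x_0$, $\eta>0$, and $\pi_1=\pi_2$ in the probability simplex $\mathcal S_K$. For $t=1,2,\dots$:
>
> 1. Obtain $g_t$ and compute $U_t$.
> 2. Set $x_t=x_{t-1}-U_t\hat\pi_t$. Here either $\hat\pi_t=\pi_t$ (*averaged version*), or $\hat\pi_t$ is a freshly sampled vertex with mean $\pi_t$ (*sampled version*).
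> 3. If $t\ge2$, set $\pi_{t+1}=\Pi_{\mathcal S_K}[\pi_t+\eta\,U_{t-1}^\top g_t]$.

The algorithm uses one gradient per round and does not know $L$, $R$ or $T$. With Adam and AVGrad as the base optimizers, the sampled version is exactly update (1) with a data-dependent $\rho_t\in\{0,1\}$.

## 4 On Convergence of Scheduled and Learned Interpolations

### 4.1 The full parameterization

Let $p_t=(\beta_{1,t},\beta_{3,t},\gamma_t)$ and
$$\Gamma_T=\mathbb E\sum_{t=2}^T\|p_t-p_{t-1}\|^2+\mathbb E\sum_{t=1}^T\frac{(1-\gamma_t)^2}{\sqrt t}.$$
This quantity is zero when the momentum parameters are fixed and Lion is absent.

**Theorem 1 (Convergence with data-dependent coefficients).** *Let $b\in[1/2,1)$ and $1\le W\le T$. Suppose that $\beta_{1,t},\beta_{2,t},\beta_{3,t},\rho_t,1-\gamma_t\le b$ and $t\rho_t\le W$ for all $t\le T$. Then, for every $\alpha>0$,*
$$G_T\le\frac{C_bR}{\sqrt T}\Big[\frac\Delta\alpha+\alpha Ld\,\ell_T+Rd\big(\sqrt W+\Gamma_T\big)\Big],$$
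*where $C_b$ depends only on $b$.*

**Remark.** The rate $O(\ln T/\sqrt T)$ now holds for $\rho_t=\rho/t$ with every $\rho<1$ and every fixed momentum. The coefficients $\rho_t$, $\beta_{2,t}$ and $\chi_t$ may vary arbitrarily within their ranges. Also, the logarithm multiplies only the term proportional to $\alpha$. For bounded $W$ and $\Gamma_T$, the choice $\alpha\asymp\ell_T^{-1/2}$ therefore gives $O(\sqrt{\ln T/T})$, which the earlier bound does not give for any $\alpha$ at fixed $\epsilon$. The appendix of Ozkara et al. uses a slightly different denominator, which we cover in Appendix A.3.

**Corollary 1 (Convergence of MADA).** *Fix $b\in[1/2,1)$ and $W\ge1$. Let $\mathcal D_t$ be the box in $[0,1]^6$ given by $\beta_1,\beta_2,\beta_3\le b$, $\rho\le\min\{b,W/t\}$ and $1-\gamma\le bt^{-1/4}$. If all six coefficients are learned by (2), then $G_T=O(\ln T/\sqrt T)$ for every $\alpha,\eta>0$.*

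The term $d\sqrt W$ in Theorem 1 cannot be improved.

**Theorem 2 (Matching lower bound).** *In the basic setting there are $c,C>0$, depending only on $\alpha,\beta_2,L,R$, with the following property. Let $T\ge2$ and $C\ln T\le W\le T$. Let a deterministic schedule satisfy $W/4\le t\rho_t\le W$ for $T/4\le t\le T$. Then in every dimension $d$, some problem has $G_T\ge c\,d\sqrt{W/T}$.*

**Remark.** For $\rho_t=\rho t^{-a}$ with $0<\rho<1$ and $0\le a<1$, the worst-case value of $G_T$ is thus $\Theta(dT^{-a/2})$. More generally, suppose that $\rho_t<1$ is non-increasing and $t\rho_t$ is non-decreasing. Then the worst-case rate is $O(\ln T/\sqrt T)$ if and only if $\rho_t=O(\ln^2t/t)$.

### 4.2 Learning without a cap

In an experiment of Ozkara et al., rule (2) starts at Adam and moves to AVGrad by itself. This does not happen on every problem.

**Proposition 1.** *In the basic setting, learn $\rho_t\in[0,1]$ by (2), starting from $\rho_1=\rho_2=1$. For every $\alpha,\eta>0$ there is $c>0$ such that, for every large $T$, some convex problem in two dimensions has $G_T\ge c$.*

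Algorithm 1 avoids this failure. Fix $0\le\beta_1<\sqrt{\beta_2}<1$, $\beta_3=0$ and $\chi=1$. Take AVGrad and Adam as the first two columns of $U_t$:
$$u_t^{(1)}=\frac{\alpha m_t}{\sqrt{\epsilon+V_t}},\qquad u_t^{(2)}=\frac{\alpha m_t}{\sqrt{\epsilon+t\bar v_t}}.$$
Any further columns may be arbitrary functions of the history with norm at most $C_0/\sqrt t$. Lion qualifies, as does unrestricted MADA with a constant stability term. For $0\le N<T$ define
$$A_{N,T}=\frac1{T-N}\sum_{t=N+1}^T\mathbb E\|\nabla_t\|_1.$$

**Theorem 3 (Convergence of the learned mixture).** *For all $\alpha,\eta>0$, all initial weights and all $T\ge2$, both versions of Algorithm 1 satisfy*
$$G_T\le\frac{C\ln T}{\sqrt T}.$$
*Moreover, for every $N<T$ and every $\sigma$ such that $\mathbb E\|g_t-\nabla_t\|_1\le\sigma$ for $N<t\le T$,*
$$A_{N,T}\le C\Big(\sigma+\frac{\sqrt T\ln T}{T-N}\Big).$$
*The constant $C$ depends only on $\alpha,\eta,\beta_1,\beta_2,\epsilon,d,K,C_0,L,R,\Delta$.*

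### 4.3 Learned versus scheduled weights

If the gradients are exact after some round $N\le T/2$, Theorem 3 gives $A_{N,T}=O(\ln T/\sqrt T)$, whatever the earlier noise. No schedule achieves this.

**Theorem 4 (Lower bound for all schedules).** *In the basic setting, let $\rho_1,\dots,\rho_T\in[0,1]$ be chosen before the run, possibly at random and with knowledge of $T$. For large $T$ there are $N\in[T/4,T/2]$ and a convex one-dimensional problem, with exact gradients after round $N$, such that*
$$A_{N,T}\ge\frac{c}{T^{1/4}\ln T}.$$
*The constant $c>0$ and the threshold on $T$ do not depend on the schedule. The same holds for the step $\rho_tu^{(2)}_t+(1-\rho_t)u_t^{(1)}$.*

**Remark.** On this class, every schedule needs $\tilde\Omega(\varepsilon^{-4})$ rounds to guarantee $A_{N,T}\le\varepsilon$. This includes Adam and AVGrad themselves. Learned weights in the same update need $\tilde O(\varepsilon^{-2})$ rounds.

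## 5 Conclusion

A prescribed Adam weight of the form $\rho t^{-a}$ keeps AVGrad's rate only if $a\ge1$. Weights learned on the steps need no imposed decay, keep that rate, and can be quadratically faster than every schedule.

**Limitations.** We retain the bounded-gradient assumption and do not optimize the dependence on $b$. The lower bounds are for the momentum-free case, and their instances depend on $T$. The speed-up concerns problems whose noise subsides and is relative to Adam–AVGrad schedules. Under persistent noise, the exponent in our bound on $G_T$ is the usual $1/2$.

**Future work.** We have not determined whether the logarithm in Theorem 3 is necessary, or whether the theorem extends to noise with only bounded variance.

# Appendix

## A Setup and Proofs for Theorem 1 and Corollary 1

**Setup.** In this appendix, $c,C>0$ depend only on $b$ and may change between lines. Formulas without norms or inner products refer to one coordinate. Put $S_t=\sum_{s\le t}g_s^2$. We repeatedly use Young's convolution inequality $\|a*y\|_{\ell^2}\le\|a\|_{\ell^1}\|y\|_{\ell^2}$.

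### A.1 Proof of Theorem 1

We first isolate the properties of the denominator that we need.

**Lemma 1.** *With $\lambda=(1-b)^2/8$, we have $0\le\bar v_t\le18R^2$, $V_t\ge\lambda S_t$, and*
$$\psi_t\ge\epsilon+\lambda S_t,\qquad|\psi_t-\epsilon-V_t|\le18WR^2.\tag{3}$$

*Proof.* We have $|\hat g_t|\le3R$. If $\hat g_t^2>\bar v_{t-1}\ge0$, then $\hat g_t^2\le\tilde g_t^2\le2\hat g_t^2$. Otherwise $0\le\tilde g_t^2\le\bar v_{t-1}$. Induction gives the range of $\bar v_t$.

In both cases $\bar v_t+\bar v_{t-1}\ge(1-b)\hat g_t^2$, so $2V_t\ge(1-b)\sum_{s\le t}\hat g_s^2$. Since $|g_s|\le|\hat g_s|+|g_{s-1}|/2$, the triangle inequality in $\ell^2$ gives $S_t\le4\sum_{s\le t}\hat g_s^2$. Hence $V_t\ge(1-b)S_t/8$. Now (3) follows from $1-\rho_t\ge1-b$ and $\psi_t-\epsilon-V_t=t\rho_t(\bar v_t-V_t/t)$. ∎

**Momentum weights.** Let $a^{(i)}_{s,t}=(1-\beta_{i,s})\prod_{j=s+1}^t\beta_{i,j}$ for $s\le t$, and let $a^{(i)}_{t+1,t}=0$. Then
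$$\gamma_t(m_t+\beta_{3,t}n_t)=\sum_{s\le t}w_{s,t}g_s,\qquad w_{s,t}=\gamma_t\big[a^{(1)}_{s,t}+\beta_{3,t}(a^{(3)}_{s,t}-a^{(3)}_{s+1,t})\big].$$
The weight $w_{s,t}$ is a polynomial in $p_s,\dots,p_t$. On the permitted box, it and each of its first partial derivatives are at most $Cb^{t-s}$ in absolute value.

Put $\omega_s=\sum_{t=s}^Tw_{s,t}$. Let $\hat\omega_s$ be the same sum with every $p_j$ replaced by $p_s$. It is $\mathcal F_{s-1}$-measurable, and summing the geometric series gives
$$\hat\omega_s=\gamma_s\big[1-\beta_{1,s}^{T-s+1}+(1-\beta_{3,s})\beta_{3,s}^{T-s+1}\big]\ge\nu:=(1-b)^2.$$
By the mean value theorem,
$$|\omega_s-\hat\omega_s|\le C\sum_{t=s+1}^Tb^{t-s}\sum_{j=s+1}^t\|p_j-p_s\|\le C\sum_{l=s+1}^T(l-s)b^{l-s}\|p_l-p_{l-1}\|.$$
Young's inequality then yields
$$\sum_{s\le T}(\omega_s-\hat\omega_s)^2\le C\sum_{l=2}^T\|p_l-p_{l-1}\|^2.\tag{4}$$

**Step lengths.** Let $y_s=|g_s|/\sqrt{\epsilon+S_s}$ and $z_t=\sum_{s\le t}b^{t-s}y_s$. Comparison with an integral gives $\sum_{s\le T}y_s^2\le\ell_T$, and hence $\sum_{t\le T}z_t^2\le C\ell_T$. By (3), $|g_s|/\sqrt{\psi_t}\le Cy_s$ for $s\le t$. Therefore $|u_t|\le C\alpha(z_t+t^{-1/2})$, and
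$$\sum_{t\le T}\|u_t\|^2\le C\alpha^2d\,\ell_T.\tag{5}$$

The next lemma does not require the steps $u_t$ to be the ones actually taken. We use this freedom in Appendix B.

**Lemma 2 (Descent along any trajectory).** *Let $(x_t)$ be any adapted sequence whose stochastic gradients satisfy Assumption 3. Compute $u_t$ from these gradients by (1), with coefficients as in Theorem 1. With $X=\mathbb E\sum_{t\le T}\|x_t-x_{t-1}\|^2$,*
$$\frac1\alpha\mathbb E\sum_{t\le T}\langle\nabla_t,u_t\rangle\ge\frac{c\sqrt T}{R}G_T-CL\sqrt{d\ell_TX}-CRd(\sqrt W+\Gamma_T).$$

*Proof.* Define the $\mathcal F_{s-1}$-measurable surrogate $B_s=(\epsilon+V_{s-1}+2WR^2)^{1/2}$. Lemma 1 gives, for $s\le t$,
$$R^2\le B_s^2\le21R^2\max\{s,W\},\qquad B_s^2\ge\lambda(S_s+WR^2),\qquad|\psi_t-B_s^2|\le38WR^2(t-s+1).\tag{6}$$
In each coordinate, $\alpha^{-1}\sum_t\nabla_tu_t$ equals
$$\underbrace{\sum_{s\le t}w_{s,t}\frac{(\nabla_t-\nabla_s)g_s}{\sqrt{\psi_t}}}_{I_1}+\underbrace{\sum_{s\le t}w_{s,t}\nabla_sg_s\Big(\frac1{\sqrt{\psi_t}}-\frac1{B_s}\Big)}_{I_2}+\underbrace{\sum_s\omega_s\frac{\nabla_sg_s}{B_s}}_{I_3}+\underbrace{\sum_t(1-\gamma_t)\frac{\nabla_t\zeta_t}{\sqrt t}}_{I_4}.$$

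*Term $I_1$.* Smoothness gives $\|\nabla_t-\nabla_s\|\le L\sum_{j=s}^{t-1}\|x_j-x_{j-1}\|$. The sum of $I_1$ over coordinates is therefore at most
$$CL\sum_{s\le j\le T}b^{j-s}\|y_s\|\,\|x_j-x_{j-1}\|$$
in absolute value. By Young's inequality and Cauchy–Schwarz, this has expectation at most $CL\sqrt{d\ell_TX}$.

*Term $I_2$.* We have $|\psi_t^{-1/2}-B_s^{-1}|\le|\psi_t-B_s^2|/(\sqrt{\psi_t}B_s^2)$. Using (6) and summing over $t$,
$$|I_2|\le CWR^2\sum_s|\nabla_s|y_s/B_s^2.$$
Given $\mathcal F_{s-1}$, the variable $y_s$ is an increasing function of $|g_s|$, so their conditional covariance is nonnegative. Hence
$$|\nabla_s|\,\mathbb E_{s-1}y_s\le\mathbb E_{s-1}|g_s|\;\mathbb E_{s-1}y_s\le\mathbb E_{s-1}[|g_s|y_s].$$
Using (6) again and comparing with an integral,
$$\mathbb E|I_2|\le CWR^2\,\mathbb E\sum_s\frac{g_s^2}{\sqrt{\epsilon+S_s}\,(S_s+WR^2)}\le CWR^2\int_0^\infty\frac{dr}{\sqrt r\,(r+WR^2)}\le CR\sqrt W.$$

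*Term $I_3$.* Unbiasedness gives $\mathbb E[\hat\omega_s\nabla_sg_s/B_s]\ge\nu\,\mathbb E[\nabla_s^2/B_s]$. Since $|g_s|\le R\le B_s$,
$$\frac{|(\omega_s-\hat\omega_s)\nabla_sg_s|}{B_s}\le\frac{\nu\nabla_s^2}{4B_s}+\frac R\nu(\omega_s-\hat\omega_s)^2.$$
By (4), $\mathbb EI_3\ge\frac{3\nu}4\sum_s\mathbb E[\nabla_s^2/B_s]-CR\Gamma_T$.

*Term $I_4$.* The rounds $t\le W$ contribute at most $2R\sqrt W$ in absolute value. For $t>W$ we have $B_t\le CR\sqrt t$, so
$$\frac{(1-\gamma_t)|\nabla_t|}{\sqrt t}\le\frac{\nu\nabla_t^2}{4B_t}+\frac{B_t(1-\gamma_t)^2}{\nu t}\le\frac{\nu\nabla_t^2}{4B_t}+\frac{CR(1-\gamma_t)^2}{\sqrt t}.$$

Add the four estimates, sum over coordinates, and use $B_t\le CR\sqrt T$. ∎

Now let $x_t=x_{t-1}-u_t$. Smoothness and telescoping give $\mathbb E\sum_t\langle\nabla_t,u_t\rangle\le\Delta+LX/2$, and (5) gives $X\le C\alpha^2d\ell_T$. Substituting both into Lemma 2 proves Theorem 1. ∎

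### A.2 Proof of Corollary 1

It suffices to show $\Gamma_T=O(\ln T)$. The second sum in $\Gamma_T$ is at most $\sum_{t\le T}1/t$.

For the first sum, each of $m_t,m_{t-1},n_t,n_{t-1},g_t,g_{t-1}$ is at most $Cz_t\sqrt{\psi_t}$ in absolute value. Among the entries of $p_t$, only $\beta_{3,t}$ enters $\psi_t$, and
$$|\partial\psi_t/\partial\beta_{3,t}|\le4W|\hat g_t|\,|g_t-g_{t-1}|\le CW(g_t^2+g_{t-1}^2)\le CW\psi_t.$$
So each derivative of $u_t$ with respect to an entry of $p_t$ is at most $C\alpha(Wz_t+t^{-1/2})$ in absolute value.

Projection onto a box acts coordinatewise. Among the constraints on $p_t$, only the one on $\gamma_t$ moves, and it moves by at most $t^{-5/4}$ per round. Hence
$$\|p_{t+2}-p_{t+1}\|\le C\eta\alpha R\big(W\|z_t\|_1+dt^{-1/2}\big)+t^{-5/4}.$$
The squares sum to at most $C(1+\eta^2\alpha^2R^2d^2W^2\ell_T)$. ∎

### A.3 The alternative denominator

The precise statement in Ozkara et al. uses the squared denominator $\epsilon+[\rho\bar v_t+(1-\rho)V_t]/(1-\beta_2)$. For $\rho<1$, this is a constant multiple of
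$$\epsilon'+V_t+\frac\rho{1-\rho}\bar v_t$$
for some $\epsilon'>0$. Absorb the multiple into $\alpha$, and enlarge $R$ if necessary so that $\epsilon'\le R^2$. Then (3) holds with $W=\max\{1,\rho/(1-\rho)\}$. The proof of Theorem 1 uses $\psi_t$ only through (3), so it gives $G_T=O(\ln T/\sqrt T)$ for every $\rho<1$.

## B Convergence of the Learned Mixture

Here $c,C>0$ may depend on the parameters listed in Theorem 3. Put $Q=\mathbb E\sum_{t\le T}\|U_t\|_F^2$. Since $\|x_t-x_{t-1}\|\le\|U_t\|_F$, we have $X\le Q$.

### B.1 Comparison with other weights

**Lemma 3.** *If a deterministic sequence $\pi_1^*,\dots,\pi_T^*\in\mathcal S_K$ changes value at most $J$ times, then*
$$\mathbb E\sum_{t\le T}\langle\nabla_t,U_t\pi_t^*\rangle\le\Delta+\frac{J+1}\eta+\Big(2L+\frac32\eta dR^2\Big)Q.$$

*Proof.* Let $h_t=U_t^\top g_{t+1}$ and $h_0=0$. Projection is non-expansive, so
$$\langle h_t,\pi_t^*-\pi_{t+1}\rangle\le\frac{\|\pi_{t+1}-\pi_t^*\|^2-\|\pi_{t+2}-\pi_t^*\|^2}{2\eta}+\frac\eta2\|h_t\|^2.$$
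For the same reason, $\langle h_t,\pi_{t+1}-\pi_t\rangle\le\eta\|h_t\|\|h_{t-1}\|$. Telescope on each interval where $\pi_t^*$ is constant. The simplex has squared diameter $2$, so
$$\sum_t\langle h_t,\pi_t^*-\pi_t\rangle\le\frac{J+1}\eta+\frac{3\eta}2\sum_t\|h_t\|^2.$$
We have $\|h_t\|^2\le dR^2\|U_t\|_F^2$ and $\mathbb E_th_t=U_t^\top\nabla_{t+1}$. Replacing $\nabla_{t+1}$ by $\nabla_t$ changes each term on the left by at most $\sqrt2L\|U_t\|_F^2$.

Finally, in both versions of the algorithm, smoothness gives
$$\mathbb E\sum_t\langle\nabla_t,U_t\pi_t\rangle=\mathbb E\sum_t\langle\nabla_t,U_t\hat\pi_t\rangle\le\Delta+LQ/2.$$
Adding the two bounds proves the lemma. ∎

### B.2 Proof of Theorem 3

Put $\theta=\sqrt{\beta_2}$ and, coordinatewise, $r_t=\sqrt{\epsilon/t+\bar v_t}$. Then $u_t^{(2)}=\alpha t^{-1/2}m_t/r_t$. For $s\le t$ we have $|g_s|\le\theta^{-(t-s)}r_t/\sqrt{1-\beta_2}$, so
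$$|m_t|\le Mr_t,\qquad M=\frac1{(1-\beta_1/\theta)\sqrt{1-\beta_2}}.$$
Together with (5) for the AVGrad column, this gives $X\le Q\le C\ln T$.

Apply Lemma 3 with all weight on AVGrad, and Lemma 2 with $W=1$ and $\Gamma_T=0$. We obtain $\sqrt T\,G_T\le C\ln T$, which is the first claim. The second needs a descent estimate for Adam.

**Lemma 4 (Descent of Adam on a window).** *If $\mathbb E\|g_t-\nabla_t\|_1\le\sigma$ for $N<t\le T$, then*
$$\mathbb E\sum_{t=N+1}^T\langle\nabla_t,u_t^{(2)}\rangle\ge\alpha\sum_{t=N+1}^T\frac{\mathbb E\|\nabla_t\|_1-C\sigma}{\sqrt t}-C\ln T.$$

*Proof.* In each coordinate, let
$$\xi_t=\sum_{s\le t}\theta^{t-s}|g_s-\nabla_t|+R\theta^t+\sqrt{\epsilon/t}.$$
Expanding $m_t$ gives $|m_t-\nabla_t|\le\xi_t$. The triangle inequality for the weighted norm $\sqrt{\bar v_t}$ gives $r_t\le|\nabla_t|+\xi_t$. Thus
$$\frac{\nabla_tm_t}{r_t}\ge\frac{m_t^2}{r_t}-M\xi_t\ge2|m_t|-r_t-M\xi_t\ge|\nabla_t|-(M+3)\xi_t.$$
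Now use
$$\|g_s-\nabla_t\|_1\le\|g_s-\nabla_s\|_1+\sqrt dL\sum_{j=s}^{t-1}\|x_j-x_{j-1}\|.$$
The first term has expectation at most $2dR$ for $s\le N$, and at most $\sigma$ for $N<s\le T$. For $N<t\le T$ we get
$$\mathbb E\|\xi_t\|_1\le C\Big(\sigma+\theta^{t-N}+t^{-1/2}+\sum_{j<t}\theta^{t-j}\,\mathbb E\|x_j-x_{j-1}\|\Big).$$
Multiply by $t^{-1/2}$ and sum over $t$. The second and third terms contribute at most $C\ln T$. The last contributes at most
$$C\sum_{j\le T}j^{-1/2}\,\mathbb E\|x_j-x_{j-1}\|\le C\sqrt{X\ln T}\le C\ln T.\qquad∎$$

Apply Lemma 3 with AVGrad for $t\le N$ and Adam afterwards. If $N\ge1$, Lemma 2 at horizon $N$ shows that the first $N$ terms have expected sum at least $-C\ln T$. Lemma 4 then gives
$$\frac{T-N}{\sqrt T}A_{N,T}\le C\ln T+C\sigma\sum_{t=N+1}^Tt^{-1/2}\le C\ln T+2C\sigma\frac{T-N}{\sqrt T}.$$
This is the second claim. ∎

## C Setup and Proofs for the Lower Bounds

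**Setup.** We work in the basic setting, write $\beta=\beta_2$, and start at $x_0=0$. Dividing $F$ by $R$, dividing $\epsilon$ by $R^2$ and multiplying $\eta$ by $R$ leaves the iterates unchanged. So we may assume $R=1$ and $\epsilon\le1$. Constants do not depend on $T$, $W$, $d$ or the schedule.

For a coordinate with true derivative $\mu\in[-1/4,1/4]$, we use three unbiased oracles.

- *Exact:* $g=\mu$.
- *Balanced:* $g=1$ with probability $(1+\mu)/2$, and $g=-1$ otherwise.
- *Skewed:* $g=1$ with probability $(1+2\mu)/3$, and $g=-1/2$ otherwise.

The choice of oracle depends on the round. Appendix C.4 removes this dependence.

Write $x_t=\sum_{s\le t}e_s+Z_t$, where $e_s=-\mathbb E_{s-1}u_s$ is the drift. Then $Z_t$ is a martingale with $\mathbb EZ_t^2\le\sum_{s\le t}\mathbb Eu_s^2$.

For $\delta>0$, let $D_\delta=\Delta/(2\delta)$. Let $\Phi_\delta$ be a convex function whose derivative is $0$ on $(-\infty,-2D_\delta]$, is $\delta$ on $[-D_\delta,\infty)$, and is linear in between. Then $\Phi_\delta(0)-\inf\Phi_\delta=3\Delta/4$, and $\Phi_\delta$ is $L$-smooth for small $\delta$.

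**Lemma 5 (Skewed noise pushes uphill).** *Suppose round $t$ uses the skewed oracle with $\mu\le\kappa$, where $\kappa\ge0$. If $M_1\le\psi_t\le M_2$ for both outcomes, then*
$$e_t\ge\frac{\alpha(1-\beta)t\rho_t}{8M_2^{3/2}}-\frac{\alpha\kappa}{\sqrt{M_1}}.$$

*Proof.* Let $\psi^+$ and $\psi^-$ be the values of $\psi_t$ for $g_t=1$ and $g_t=-1/2$. Then $\psi^+-\psi^-\ge\frac34(1-\beta)t\rho_t$, and
$$\frac{e_t}\alpha=\frac13\Big(\frac1{\sqrt{\psi^-}}-\frac1{\sqrt{\psi^+}}\Big)-\mu\Big(\frac2{3\sqrt{\psi^+}}+\frac1{3\sqrt{\psi^-}}\Big).$$
Apply the mean value theorem to the first bracket. ∎

### C.1 Proof of Theorem 2

The iterate will climb a hill of height about $\sqrt W$ while its denominator is small. It then descends a long, shallow slope.

First let $d=1$. Put $t_0=\lceil T/4\rceil$, $n=\lfloor W/4\rfloor$ and $t_1=t_0+n$. Use the exact oracle up to round $t_0$, the skewed oracle on $(t_0,t_1]$, and the balanced oracle afterwards. We will have $F'(0)=0$, so all states remain zero up to round $t_0$.

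For $t>t_0$ we have $\bar v_t\ge(1-\beta)/4$, and hence $\psi_t\ge(1-\beta)(t-t_0)/4$. This gives $\mathbb EZ_T^2\le C\ln T$.

On $(t_0,t_1]$ we also have $(1-\beta)W/16\le\psi_t\le3W$. By Lemma 5, there are constants $\kappa\in(0,1/4]$ and $c_1,C_1>0$ such that, if $F'\le\kappa$ everywhere,
$$c_1/\sqrt W\le e_t\le C_1/\sqrt W\qquad(t_0<t\le t_1).$$

Set $D=c_1n/(4\sqrt W)$, which is of order $\sqrt W$. Set $\delta=c_2(W/T)^{1/4}$ and $H=\kappa D/(2\delta)$, where the constant $c_2<\kappa/4$ is chosen below. Let $F'$ vanish outside $[0,H+D]$ and interpolate these values linearly:

| $x$ | $0$ | $D/2$ | $D$ | $2D$ | $H$ | $H+D$ |
|---|---|---|---|---|---|---|
| $F'(x)$ | $0$ | $\kappa$ | $0$ | $-\delta$ | $-\delta$ | $0$ |

The function rises by $\kappa D/2$ and then falls by at most $\delta H=\kappa D/2$. So $x_0$ is a global minimizer. If the constant in the hypothesis $W\ge C\ln T$ is large enough, $F$ is $L$-smooth. Kolmogorov's maximal inequality then also gives $\max_{t\le T}|Z_t|\le D$ with probability at least $1/2$.

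On this event, we claim that $x_t\in[2D,H]$ for $t_1\le t\le T$. The cumulative drift at $t_1$ lies in $[4D,C_1\sqrt W]$. Suppose the claim holds at times $t_1,\dots,t-1$. Under the balanced oracle, $\psi_s$ does not depend on the outcome $g_s$. So for $t_1<s\le t$,
$$0\le e_s=\alpha\delta/\sqrt{\psi_s}\le C\delta/\sqrt{s-t_0}.$$
Consequently $3D\le x_t\le C(\sqrt W+\delta\sqrt T)$. It follows that $\delta x_t\le C(c_2+c_2^2)\sqrt W\le\kappa D/2$ when $c_2$ is small. Thus $x_t\le H$, which completes the induction.

Since $T-t_1\ge T/3$, we get $G_T\ge\delta^2/6$. For general $d$, take the sum of $d$ independent copies, one per coordinate. This preserves $L$ and $R$, and $x_0$ remains a minimizer. ∎

### C.2 Proof of Theorem 4

Take $F=\Phi_\delta$ with $\delta=c_3T^{-1/4}$. Use the skewed oracle up to a round $N\in[T/4,T/2]$, chosen below, and the exact oracle afterwards. Put $P_t=\sum_{s\le t}\rho_s/\sqrt s$. Drifts and martingales are taken conditionally on the schedule.

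**Noisy rounds.** For $t\le N$ we have $(1-\beta)t/4\le\psi_t\le2t$. Lemma 5 gives $e_t\ge(c_1\rho_t-C\delta)/\sqrt t$, and $\mathbb EZ_N^2\le C\ln T$. By Chebyshev's inequality, with probability at least $3/4$,
$$x_N\ge c_1P_N-C\delta\sqrt T-C\sqrt{\ln T}.\tag{7}$$

**Exact rounds.** For $t>N$ we have $0\le g_t\le\delta$. If $\rho_t\ge1/2$, then $\psi_t\ge t(1-\beta)g_t^2/2$. Otherwise $\psi_t\ge V_N/2\ge cT$. In both cases,
$$0\le u_t\le C_2\rho_t/\sqrt t+C\delta/\sqrt T.\tag{8}$$
The drift estimate and (8) are affine in $\rho_t$. Averaging their values at $0$ and $1$ shows that (7) and (8) also hold for the mixture of steps.

**Choice of $N$.** Let $\vartheta=\min\{1,c_1/C_2\}$, $k=\lceil4\ln T/\ln(1+\vartheta)\rceil$ and $n=\lfloor T/(5k)\rfloor$. For large $T$, the sequence $\mathbb E\ln(1+P_t)$ is non-decreasing and lies in $[0,\ln T]$.

Consider $k$ consecutive blocks of length $n$ starting at $\lceil T/4\rceil$. They end by $T/2$. On one of them, say $(N,N+n]$, the sequence increases by at most $\frac14\ln(1+\vartheta)$. By Markov's inequality, with probability at least $3/4$,
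$$P_{N+n}-P_N\le\vartheta(1+P_N).\tag{9}$$

With probability at least $1/2$, both (7) and (9) hold. Then (8) gives, for $N\le t\le N+n$,
$$x_t\ge(c_1-C_2\vartheta)P_N-C_3(\delta\sqrt T+\sqrt{\ln T})\ge-D_\delta,$$
provided $C_3c_3^2\le\Delta/4$ and $T$ is large. The derivative therefore equals $\delta$ throughout the block. Hence
$$A_{N,T}\ge\frac{n\delta}{2T}\ge\frac{c}{T^{1/4}\ln T}.\qquad∎$$

### C.3 Proof of Proposition 1

One coordinate will hold $\rho_t$ at $1$ while Adam moves uphill in the other. Rule (2) reads
$$\rho_{t+2}=\Pi_{[0,1]}\big[\rho_{t+1}+\eta(h_{t,1}+h_{t,2})\big],\qquad h_{t,i}=\frac{\alpha\,g_{t+1,i}\,g_{t,i}\,(V_{t,i}-t\bar v_{t,i})}{2\psi_{t,i}^{3/2}}.$$

Take $F(x,y)=\Phi_\delta(x)+\Psi(y)$, where $\delta=c_4/\sqrt T$ and $\Psi'(y)=\min\{\kappa,L\max(y,0)\}$. The constants $c_4\le1$ and $\kappa\le1/4$ are small. Put $n=\lceil T^{2/3}\rceil$ and $t_1=\lceil T/2\rceil$.

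The first coordinate uses the balanced oracle in odd rounds $t\le n$ and is exact otherwise. The second is exact up to round $t_1$ and skewed afterwards. Thus it stays at zero, with $h_{t,2}=0$, for $t\le t_1$.

As long as $\rho_t\ge1/2$, we have $|u_{t,1}|\le C/\sqrt t$. For small $c_4$, the first coordinate then stays in $[-D_\delta,\infty)$, where the derivative is $\delta$. The estimates below show inductively that $\rho_t\ge1/2$ throughout, for large $T$.

Choose a constant $k_0$ such that $(1+k)\beta^k\le(1-\beta)/8$ for all $k>k_0$.

**Rounds $t\le n+k_0$.** Here $\bar v_{t,1}\ge(1-\beta)\beta^{k_0+1}$, so $\psi_{t,1}\ge ct$. Also $|g_{t,1}g_{t+1,1}|\le\delta$ and $|V_{t,1}-t\bar v_{t,1}|\le t$. Hence $|h_{t,1}|\le C\delta/\sqrt t$. These rounds lower $\rho$ by at most $C\delta\sqrt n\le CT^{-1/6}$ in total.

**Rounds $t>n+k_0$.** Here $(1-\beta)n/2\le V_{t,1}\le2n$, and
$$t\bar v_{t,1}\le t\beta^{t-n}+1\le(1-\beta)n/8+1.$$
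Therefore
$$h_{t,1}\ge c\,\delta^2n\,\psi_{t,1}^{-3/2}\ge cT^{-1/3}\psi_{t,1}^{-3/2}>0.\tag{10}$$
So $\rho$ does not decrease again before round $t_1$. For $t\ge2n$ and large $T$ we have $t\bar v_{t,1}\le2$, and hence
$$\psi_{t,1}\le3+2n(1-\rho_t).\tag{11}$$
On $[2n,t_1]$ the right side is at most $C\sqrt T$, so $h_{t,1}\ge cT^{-13/12}$. Thus $\rho$ returns to $1$ within $O(T^{11/12})$ rounds and stays there through round $t_1+2$.

**Rounds $t>t_1$.** If $\rho_t=1$, then (10) and (11) give $h_{t,1}\ge cT^{-1/3}$. Meanwhile $(1-\beta)t/4\le\psi_{t,2}\le2t$, so $|h_{t,2}|\le CT^{-1/2}$. The sum is positive, and by induction $\rho_t=1$ up to round $T$.

For small $\kappa$, Lemma 5 shows that the second coordinate has drift at least $c/\sqrt T$ in each of these rounds. Its martingale part has variance $O(1)$. By Kolmogorov's inequality, with probability at least $1/2$ this coordinate exceeds $\kappa/L$ for all $t\in[3T/4,T]$. Hence $G_T\ge\kappa^2/10$ for large $T$. ∎

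### C.4 Identically distributed samples

Ozkara et al. assume i.i.d. samples. All three constructions can be put in that form by adding one coordinate that serves as a clock.

Give this coordinate exact gradients and the objective $\Phi_\tau$, defined with $\Delta/3$ in place of $\Delta$. Whatever the weights, each of its steps lies between $\alpha\tau/\sqrt{\epsilon+T\tau^2}$ and $\alpha\tau/\sqrt\epsilon$. For sufficiently small $\tau$, its position therefore determines the round. Its hyper-gradient is $O(T\tau^4)$, which the estimates in Appendix C.3 absorb when $\tau$ is small. The oracle is now a fixed function $g(z,\xi)$ of the query point $z$ and an i.i.d. seed $\xi$.

For deterministic schedules and for rule (2), only finitely many points $z_j$ are reachable in $T$ rounds. Choose smooth cutoff functions $\phi_j$ that are supported on disjoint balls of radius $r$ around the $z_j$, equal $1$ near $z_j$, and have gradient $O(1/r)$. Then
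$$f(z,\xi)=F(z)+\sum_j\phi_j(z)\,\langle g(z_j,\xi)-\nabla F(z_j),\,z-z_j\rangle$$
has mean $F$ and has gradient $g(z_j,\xi)$ at each $z_j$. So the oracle is the gradient of an i.i.d. random loss. In fixed dimension, this increases $R$ by only a constant factor.
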